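# Online Multitask Learning with Long-Term Memory via Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction over $s$ tasks against a comparator that switches $k$ times among $m$ hypotheses from a reproducing kernel Hilbert space (RKHS). The regret in this model has the form $\sqrt{CT}$. For the efficient algorithm of Herbster, Pasteris and Tse, each of the $k+s$ segments contributes $m\log^3T$ to $C$. We reduce this contribution to $r\,m^{1/r}$ for every integer $r\ge2$ such that $k+s$ is at least the $2r$-th power of the norms of the hypotheses. In all other cases we still remove every $\log T$ factor. A single algorithm achieves these bounds, without knowledge of the comparator, in nearly quadratic time per trial. Under a conjecture of Feldman, Perkins and Vempala on planted constraint satisfaction, the factor $m^{1/r}$ is optimal for polynomial-time algorithms. Without a time restriction, we show that the optimal cost per segment is $\log m$, which proves a conjecture of Herbster, Pasteris and Tse. For finite classes we attain the optimal rate efficiently.

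## 1 Introduction

We consider a learner that serves many data streams, each of which changes over time. As an example, take a mail service that filters the messages of many users. Each inbox is a *task*. At any moment an inbox is the target of one spam campaign, and each campaign calls for its own classifier, which we call a *mode*. A *switch* occurs when the campaign aimed at an inbox changes. Campaigns move between users and return after long pauses, so there are far fewer modes than switches. The learner is told neither the modes nor the switch times, and we make no statistical assumptions about the data.

An algorithm has *long-term memory* if it pays once to learn each mode and afterwards pays only to recognize it. Herbster, Pasteris and Tse [1] introduced this multitask model and gave an efficient algorithm for RKHS hypothesis classes. Its price for recognizing one of $m$ modes is linear in $m$, whereas an exponential-time algorithm pays a logarithmic price. They left the gap open. We show that the efficient price falls from $m$ to $m^{1/2}$, to $m^{1/3}$, and so on, as the number of segments grows. Conditionally, we also show that each of these steps is optimal.

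In Section 2 we define the model, compare the bounds, and describe related work and our basic tools. Sections 3 and 4 treat finite classes and RKHS classes, and the main result is Theorem 5. Section 5 lists open questions. All proofs are in the appendices.

## 2 Switching, Memory, and Multiple Tasks

We say that a regret bound $O(\sqrt{CT})$ has *complexity* $C$. Against one hypothesis from a class $\mathcal H_{\rm fin}\subseteq\{-1,1\}^{\mathcal X}$ of size $n$, the complexity is $\log n$. For a kernel $K$ and instances $x_1,\dots,x_T$, let $X_K^2\ge\max_tK(x_t,x_t)$ and
$$\mathcal H_K^{(x)}:=\{h\in\mathcal H_K:\ |h(x_t)|\le1\text{ for all }t\in[T]\}.$$
This contains the class of [1], where $h(x_t)\in\{-1,1\}$ is required. Against one $h\in\mathcal H_K^{(x)}$, online gradient descent has complexity $\|h\|_K^2X_K^2$. Switching algorithms without memory [3, 4] pay these complexities again after every switch.

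### 2.1 The Multitask Model

On trial $t=1,\dots,T$ the learner receives a task $\ell_t\in[s]$ and an instance $x_t$. It predicts a random $\hat y_t\in\{-1,1\}$ with mean $p_t$, and then sees $y_t\in\{-1,1\}$. The order of the tasks is arbitrary, and each task occurs at least once. The regret against a comparator $\boldsymbol h=(h_1,\dots,h_T)$ is
$$R_T(\boldsymbol h):=\frac12\sum_{t=1}^Ty_t\,\big(h_t(x_t)-p_t\big).$$
For binary-valued comparators this is the expected zero-one regret of [1]. Our upper bounds hold for all $y_t\in[-1,1]$, even if $y_t$ depends on $p_t$. Taking $-y_t$ to be a subgradient at $p_t$ therefore extends them to all convex 1-Lipschitz losses on $[-1,1]$.

A *switch* is a pair of successive trials of one task on which $\boldsymbol h$ differs. If there are $k$ switches, the tasks split into $\kappa:=k+s$ *segments*. The set of *modes* is $\mathcal M:=\{h_1,\dots,h_T\}$, and $m:=|\mathcal M|\le\kappa\le T$. In the RKHS case we write
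$$\Gamma_r:=\sum_{h\in\mathcal M}\big(\|h\|_KX_K\big)^{2r},\qquad\Gamma:=\Gamma_1,\qquad d:=\max_{h\in\mathcal M}\|h\|_K^2X_K^2 .$$
The following table compares the earlier complexities with ours, up to constant factors.

| Class | Result | Complexity | Time per trial |
|---|---|---|---|
| finite | [1, Thm. 1] | $m\log\frac nm+\kappa\log2m+k\log\frac Tk$ | $n$ |
| finite | Theorem 4 | $m\log\frac nm+\kappa\log2m$ | $n\log T\log(nT)$ |
| RKHS | [1, Thm. 3] | $\Gamma\log T+\kappa m\log^3T$ | $T^3$ |
| RKHS | Theorem 5, $r=1$ | $\Gamma+\kappa m\log^2(2\kappa)$ | $T^2\log^3T$ |
| RKHS | Theorem 5, $r\ge2$ | $\kappa^{1-1/r}\Gamma_r^{1/r}+r\kappa m^{1/r}$ | $T^2\log^3T$ |
| RKHS | [1, Eq. (5)] | $\Gamma+\kappa\log2m+k\log\frac Tk$ | exponential |
| RKHS | Theorem 6 | $\Gamma+\kappa\log2m$ | exponential |

### 2.2 Related Work

Long-term memory for finitely many experts goes back to Bousquet and Warmuth [2] and was refined in [5, 6, 7]. These bounds pay a logarithm of the horizon for each switch. Pasteris, Hicks, Mavroudis and Herbster [8] avoid that logarithm for switching without memory. As they do, we split segments into dyadic blocks (see also [9]) and sum a geometric series over the scales. The product in Lemma 3 is a blockwise form of the circadian specialists of [5].

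For RKHS classes, Theorem 3 of [1] is the best efficient bound known to us. It is proved by a reduction to matrix completion with side information. Liu, Moridomi, Hatano and Takimoto [10] removed one logarithm from the mistake bound for that problem, using the log-determinant regularizer that Christiano [11] had applied to related problems. We also use a determinant. A change of regularizer alone does not affect the term $\kappa m$, which comes from the reduction itself.

Our gain in $m$ comes from higher moments. Their use in separating many clusters is known from offline statistics [12, 13]. The nearest such result is that of Diakonikolas, Kane, Karmalkar, Liu and Pittas [14], who use higher moments to reduce the batch size in list-decodable regression. Those results assume that the relevant samples are i.i.d. and satisfy moment conditions. Here the data are arbitrary, and the learner's own predictions enforce the moment bounds.

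They do so by defensive forecasting [15], which turns supermartingales into predictions (see also [16]). Our handling of clipped predictions is in the style of the constraint reduction of [17], and the running-maximum process of Lemma 12 comes from [18].

Assos, Brahmbhatt and Hazan [19] recently proved a conditional computational gap for long-term memory. It concerns exp-concave losses, two modes, and the dependence on the dimension, and it does not match the known upper bound. Ours concerns the zero-one loss and the dependence on $m$. Both proofs turn a learner into a test by averaging independent runs. Random constraint satisfaction was used earlier to prove tradeoffs in learning in [20]. Our lower bounds also use the repeated-instance argument of [21].

### 2.3 Preliminaries

We write $[n]:=\{1,\dots,n\}$, $[z]_+:=\max(z,0)$ and $\operatorname{clip}(z):=\max(-1,\min(1,z))$. Constants in $O(\cdot)$ are absolute unless stated otherwise. We rescale $K$ so that $X_K=1$ and put $\phi_t:=K(x_t,\cdot)$. Then $\|\phi_t\|\le1$ and $h(x_t)=\langle h,\phi_t\rangle$. The tensor power $\mathcal H_K^{\otimes r}$ has inner product $\langle\otimes_ia_i,\otimes_ib_i\rangle=\prod_i\langle a_i,b_i\rangle$, and $uv^\top$ is the operator $w\mapsto\langle v,w\rangle u$.

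**Capital processes.** Our algorithms update with a surrogate label $g_t\in[-1,1]$. A *capital process* is a nonnegative sequence $W_0=1,W_1,\dots$ such that
$$W_t\le W_{t-1}+g_tS_t\quad\text{for every value of }g_t\in[-1,1],$$
where the *stake* $S_t$ is determined by the past and by $(\ell_t,x_t)$. We use one criterion throughout:

> $(\ast)$ If $W_t\le F(g_t)$, where $F$ is convex on $[-1,1]$, is known before $g_t$, and has $F(1)+F(-1)\le2W_{t-1}$, then $S_t=(F(1)-F(-1))/2$ is a valid stake.

For example, if $|\xi_t|\le c$ and $\xi_t$ is known before $g_t$, then multiplication by $\exp(g_t\xi_t-c^2/2)$ satisfies $(\ast)$, because $\cosh\xi\le e^{\xi^2/2}$.

A *mixture* of capital processes is a weighted sum whose weights total at most one, with the remaining weight on the constant process $1$. It is a capital process whose stake is the weighted sum of the stakes. All our algorithms have the following form.

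> **Algorithm 1** (Predicting from a capital process $W$).
> Set $V_0=1$. For $t=1,\dots,T$:
> - Receive $(\ell_t,x_t)$ and compute the stake $S_t$ of $W$.
> - Set $\bar p_t=2\sqrt T\,S_t/V_{t-1}$ and predict with mean $p_t=\operatorname{clip}(\bar p_t)$.
> - Receive $y_t$. Set $g_t=y_t$ if $y_t(\bar p_t-p_t)\le0$, and $g_t=0$ otherwise.
> - Update $W$ with $g_t$, and set $V_t=V_{t-1}\big(1-g_tp_t/(2\sqrt T)\big)$.

**Lemma 1.** *Algorithm 1 guarantees $W_T\le2$. Moreover, $R_T(\boldsymbol h)\le\sqrt T+\frac12\sum_tg_th_t(x_t)$ whenever $|h_t(x_t)|\le1$ for all $t$.*

In particular, a process with weight $\pi$ in the mixture $W$ ends with value at most $2/\pi$.

**Blocks.** Let $\mathcal L$ be the set of powers of two in $[T]$. For $L\in\mathcal L$, cut the trials of each task into consecutive *blocks* of $L$ trials, the last of which may be shorter. Let $\mathcal B_L$ be the set of all these blocks, and put
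$$A_I(h):=L^{-1/2}\sum_{t\in I}g_th(x_t)\qquad(I\in\mathcal B_L).$$
For the analysis, fix a comparator. Let $L_0$ be the largest power of two that is at most $T/\kappa$, and let $L_j:=2^{-j}L_0$ for $0\le j\le\log_2L_0$. Let $\mathcal F_j$ consist of the blocks $I\in\mathcal B_{L_j}$ on which $\boldsymbol h$ has a constant value $h_I$ and, if $j\ge1$, on whose parent in $\mathcal B_{L_{j-1}}$ it is not constant. Put $D_j:=\big[\sum_{I\in\mathcal F_j}A_I(h_I)\big]_+$.

**Lemma 2.** *We have $T/L_j\le2^{j+1}\kappa$, $|\mathcal B_{L_j}|\le3\cdot2^j\kappa$ and $|\mathcal F_j|\le3\kappa$. If $k=0$, then $\mathcal F_j=\emptyset$ for $j\ge1$. Algorithm 1 satisfies*
$$R_T(\boldsymbol h)\le\sqrt T\Big(1+\sum_j\sqrt{2^{-j}D_j^2/\kappa}\Big).$$

**Lemma 3.** *Let $b\ge1$. For each $I\in\mathcal B_L$, let $U_I$ be a positive capital process that changes only on trials of $I$. Then*
$$\Pi_{L,b}(U):=\prod_{I\in\mathcal B_L}\frac{1+e^{-b}U_I}{1+e^{-b}}$$
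*is a capital process. For every $\mathcal F\subseteq\mathcal B_L$,*
$$\sum_{I\in\mathcal F}\ln U_I\le\ln\Pi_{L,b}(U)+b|\mathcal F|+e^{-b}|\mathcal B_L|.$$

## 3 Finite Hypothesis Classes

> **Algorithm 2** (Predicting $\mathcal H_{\rm fin}$).
> For each $L\in\mathcal L$, each integer $1\le b\le\lceil2\log_2(2nT)\rceil$ and each $h\in\mathcal H_{\rm fin}$, form $\Pi_{L,b}(U)$, where each trial $t\in I$ multiplies $U_I$ by
> $$\exp\big(\sqrt{b/L}\;g_th(x_t)-b/(2L)\big).$$
> Run Algorithm 1 on the mixture of these processes with weights $\frac L{2T}\cdot2^{-b}\cdot\frac1n$.

Each process bets that $h$ is active on a fraction $e^{-b}$ of the blocks of length $L$. At scale $j$, naming a block and its mode costs about $j+\log m$, while the effect of that scale on the regret decays like $2^{-j/2}$. The learner therefore never pays the full $\log T$ to locate a switch. One factor of each product changes on each trial, so a trial takes $O(n\log T\log(nT))$ time.

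**Theorem 4.** *For every $\boldsymbol h\in\mathcal H_{\rm fin}^T$, Algorithm 2 satisfies*
$$R_T(\boldsymbol h)=O\Big(\sqrt{\big(m\log(n/m)+\kappa\log2m\big)\,T}\Big).$$

Unlike [1, Thm. 1], this bound has no term $k\log(T/k)$, and the algorithm is not given $k$, $m$ or $s$. The lower bound of Theorem 6 below, with $n=2^d$, shows that the rate is optimal.

## 4 RKHS Hypothesis Classes

We can no longer keep one process for each hypothesis. Instead we enforce, for all $h\in\mathcal H_K^{(x)}$ at once, a moment bound of roughly the form
$$\sum_{I\in\mathcal B_L}A_I(h)^{2r}\lesssim\|h\|^{2r}+r^r\,T/L .$$
The precise statement is Lemma 11. Summing this bound over the modes multiplies its right side by about $m$, but Hölder's inequality then takes a $2r$-th root. This is the source of the factor $m^{1/r}$ in the complexity.

The left side is a quadratic form in $h^{\otimes r}$. We can therefore enforce the bound by keeping one operator $P$ on $\mathcal H_K^{\otimes r}$ positive definite, and we do this by betting with $1/\det P$. When an update endangers positive definiteness, we first enlarge $P$ by an amount $\delta_t$. We pay for this by increasing a normalizer $\rho_I$ of the current block.

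> **Algorithm 3** (Predicting $\mathcal H_K^{(x)}$).
> Let $J:=\lceil\log_2T\rceil+2$. Keep one copy of the following for each $L\in\mathcal L$, $r\in[J]$ and $j\in\{0,\dots,J\}$.
>
> *Constants:* $\eta=L^{-1/2}$, $\ \mu=1+j$, $\ \lambda=2^{1+j/2}$.
>
> *Initialization:* $P_0=\lambda\,\mathrm{Id}$ on $\mathcal H_K^{\otimes r}$. Each block $I\in\mathcal B_L$ starts with $G_I=0\in\mathcal H_K$ and $\rho_I=1$.
>
> *On trial $t\in I$, before $g_t$ is known:*
> $$z_t=\frac{G_I}{\sqrt\mu\,\rho_I},\qquad u_t=\frac{\phi_t}{\sqrt\mu\,\rho_I}\otimes z_t^{\otimes(r-1)},\qquad v_t=\frac\eta{32}\,z_t^{\otimes r},\qquad\delta_t=1-\frac1{\max\{1,\langle u_t,P_{t-1}^{-1}u_t\rangle\}}.$$
>
> *After $g_t$ is known, in this order:*
> $$P_t=P_{t-1}+\delta_tu_tu_t^\top+4v_tv_t^\top-g_t(u_tv_t^\top+v_tu_t^\top),$$
> $$G_I\leftarrow G_I+\eta g_t\phi_t,\qquad\rho_I^2\leftarrow\max\Big\{(1+\eta^2)\rho_I^2+\frac{\delta_t}{r\lambda},\ \frac{\|G_I\|^2}\mu\Big\}.$$
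>
> *Capital processes:*
> $$W^{\det}_t=\frac{\exp\sum_{\tau\le t}\delta_\tau}{\det(P_t/\lambda)},\qquad W^{\rm tr}_t=\exp\sum_{\tau\le t}\big(-2g_\tau\langle u_\tau,v_\tau\rangle-2\eta^2\big),\qquad W^{\rm norm}=\Pi_{L,\mu}(U).$$
> Here, after $i$ trials of block $I$,
> $$Z_i=\exp\Big(\frac{2-i/L}8\big(\|G_I\|^2+2\big)-\frac12\Big),\qquad Z_i^*=\max_{i'\le i}Z_{i'},\qquad U_I=\frac12\Big(\sqrt{Z_i^*}+\frac{Z_i}{\sqrt{Z_i^*}}\Big).$$
>
> Run Algorithm 1 on the mixture that gives each of these three processes weight $\frac L{6T}2^{-r-j-1}$.

The stakes are given in the proofs of Lemmas 10 and 12. The determinant is well defined because $P_t-\lambda\,\mathrm{Id}$ has finite rank. No tensor is ever formed, since only inner products are needed. The only inputs are $K$, $X_K$ and $T$.

**Theorem 5.** *Algorithm 3 uses $O(T^2\log^3T)$ operations on real numbers per trial. For every $\boldsymbol h\in(\mathcal H_K^{(x)})^T$ and every integer $r\ge1$, it satisfies $R_T(\boldsymbol h)=O(\sqrt{C_rT})$, where*
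$$C_1:=\Gamma+\kappa m\log^2(2\kappa),\qquad C_r:=\kappa^{1-1/r}\,\Gamma_r^{1/r}+r\,\kappa\,m^{1/r}\quad(r\ge2).$$
*If $k=0$, the factor $\log^2(2\kappa)$ may be omitted. In particular, if $r\ge2$ and $\kappa\ge d^{\,r}$, then*
$$R_T(\boldsymbol h)=O\Big(\sqrt{r\,\kappa\,m^{1/r}\,T}\Big).\tag{1}$$

Theorem 3 of [1], when tuned to the comparator, has complexity
$$\big(\Gamma+2(\kappa-1)m\lceil\log_2T\rceil^2+2m^2\big)\log(2T).$$
Already $C_1$ is smaller by a factor of order at least $\log T$ for every comparator. For $r\ge2$ the gain can be polynomial. For example, let $m=d$ and $\kappa=d^{\,r}$. Then the bound of [1] and the memoryless bound $\kappa d$ are both at least $d^{\,r+1}$, whereas $C_r=O(r\,d^{\,r+1/r})$.

We next determine what is possible without a time restriction. A lower bound of the following order was sketched in [1, Prop. 4], where it was conjectured that the $\log T$ terms in the upper bound are unnecessary.

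**Theorem 6.** *There is an exponential-time algorithm that, for every $\boldsymbol h\in(\mathcal H_K^{(x)})^T$, satisfies*
$$R_T(\boldsymbol h)=O\Big(\sqrt{(\Gamma+\kappa\log2m)\,T}\Big).$$
*Conversely, let $\kappa=k+s\ge m\ge2$, $d\ge\log_2m$ and $T\ge2(md+\kappa\log_2m)$ be integers, and let $K$ be the identity kernel on $[d]$. Then every algorithm has regret $\Omega\big(\sqrt{(md+\kappa\log m)T}\big)$ on some sequence with $s$ tasks, against a comparator with at most $k$ switches and at most $m$ modes, all in $\{-1,1\}^d$.*

With $r=\lceil\log_2m\rceil+2$, the bound (1) attains this rate efficiently once $\kappa\ge d^{\,r}$. For smaller $\kappa$ a gap remains. We show that it is computational, under the following assumption.

Let $Q$ be a $q$-wise uniform distribution on $\{-1,1\}^w$. A *clause* consists of $w$ distinct uniformly random indices $i_1,\dots,i_w\in[n]$ and signs $b_1,\dots,b_w$. In the *null* model the signs are uniform. In the *planted* model there is a secret $\sigma\in\{-1,1\}^n$, and $b_l=\sigma_{i_l}c_l$, where $c$ is drawn from $Q$ with probability $1/2$ and is uniform otherwise. Clauses are independent.

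**Conjecture 7** (a special case of [22, Conjecture 1.5]). *Fix such a $Q$ and $\beta<(q+1)/2$. No randomized polynomial-time algorithm that sees $O(n^\beta)$ clauses identifies the model with probability $2/3$ for all large $n$ and all $\sigma$.*

Feldman, Perkins and Vempala [22] prove corresponding lower bounds for statistical query algorithms.

**Theorem 8.** *Assume Conjecture 7. Fix integers $r\ge1$, $m\ge(16r+16)^r$ and $\alpha\ge0$, and a rational $\beta\in(r,r+1)$. Let $K$ be the identity kernel on $[d]$, let $\kappa=\lceil d^\beta\rceil$, and take either $(s,k)=(\kappa,0)$ or $(s,k)=(1,\kappa-1)$. For every randomized polynomial-time learner and infinitely many $d$, there are a sequence of length $T=\Theta(\kappa m^{1/r}d^\alpha)$ and a comparator such that*
$$R_T(\boldsymbol h)\ge\frac1{34}\sqrt{\kappa\,m^{1/r}\,T}.$$
*The comparator has at most $k$ switches and at most $m$ modes, all in $\{-1,1\}^d$.*

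For $r\ge2$ this matches (1) up to a factor $O(\sqrt r)$. For $r=1$ it matches Theorem 5 when $k=0$. On the same instances the minimax regret is $O(\sqrt{\kappa T\log m})$. So, under Conjecture 7, no polynomial-time algorithm achieves the bound of Theorem 6 in general.

## 5 Discussion

We have determined the minimax regret of the switching multitask model, and have reduced the efficient cost of recalling a mode from $m\log^3T$ to $r\,m^{1/r}$ when $\kappa\ge d^{\,r}$. Only Theorem 8 is conditional.

Theorem 8 keeps $m$ fixed as $d$ grows. We do not know the best efficient rate when $m$ is polynomial in $d$, nor whether the factor $\log^2(2\kappa)$ in $C_1$ is needed. We have not optimized the constants, and they are large. Finally, for curved losses we obtain only $\sqrt T$ rates, and [19] shows that faster rates face further computational obstacles.

## A Proofs for Section 3

The next lemma is used for both Theorem 4 and Theorem 6.

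**Lemma 9.** *Let $\psi(h)\ge0$, let $\Psi:=\sum_{h\in\mathcal M}\psi(h)$, and let $b_{\max}\ge\log_2T+\lceil\ln(2m)+\Psi/\kappa\rceil$. Suppose that a run of Algorithm 1 satisfies*
$$\sqrt b\sum_{I\in\mathcal F}A_I(h)\le\psi(h)+\ln\big(4\cdot2^b\,T/L\big)+2b|\mathcal F|+e^{-b}|\mathcal B_L|\tag{2}$$
*for all $h\in\mathcal M$, $L\in\mathcal L$, $\mathcal F\subseteq\mathcal B_L$ and integers $1\le b\le b_{\max}$. Then $R_T(\boldsymbol h)=O\big(\sqrt{(\Psi+\kappa\ln2m)T}\big)$.*

*Proof.* Fix $j$ and take $b=j+\lceil\ln(2m)+\Psi/\kappa\rceil$. Apply (2) with $L=L_j$ and $\mathcal F=\{I\in\mathcal F_j:h_I=h\}$, and sum over the modes. By Lemma 2,
$$\sqrt b\,D_j\le\Psi+m\ln\kappa+m\ln(8\cdot2^{b+j})+6b\kappa+3\kappa m\,2^je^{-b}.$$
We have $m\ln\kappa=m\ln(\kappa/m)+m\ln m\le\kappa+b\kappa$. The five terms are therefore at most $b\kappa$, $2b\kappa$, $4b\kappa$, $6b\kappa$ and $2b\kappa$. Hence $D_j\le15\kappa\sqrt b$, and Lemma 2 gives
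$$R_T(\boldsymbol h)\le\sqrt T+15\sqrt{\kappa T}\sum_{j\ge0}2^{-j/2}\sqrt{j+1+\ln(2m)+\Psi/\kappa}.$$
The series is $O\big(\sqrt{\ln(2m)+\Psi/\kappa}\big)$. ∎

### Proof of Theorem 4

The weights in Algorithm 2 total at most one, since $\sum_{L\in\mathcal L}L\le2T$. By Lemma 1, the process indexed by $(L,b,h)$ ends with value at most $4n2^bT/L$. Its factors satisfy $\ln U_I\ge\sqrt b\,A_I(h)-b/2$. Lemma 3 therefore gives (2) with $\psi(h)=\ln n$.

The range of $b$ is large enough for Lemma 9, because $m\le n$ and $\Psi/\kappa\le\ln n$. The theorem follows from $\Psi=m\ln n\le m\ln(n/m)+\kappa\ln m$. ∎

## B Proofs for Section 4

We first study one copy $(L,r,j)$ of Algorithm 3. Lemma 10 shows that $P_t$ stays positive definite and that its total enlargement is small. Lemma 11 converts positive definiteness into a moment bound, and Lemma 12 controls the normalizers.

Write $N:=T/L=T\eta^2$ and $\Delta:=\sum_{t\le T}\delta_t$. At all times $\rho_I\ge1$ and $\rho_I^2\ge\|G_I\|^2/\mu$. Hence
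$$\|z_t\|\le1,\qquad\|u_t\|\le1,\qquad\|v_t\|\le\eta .$$

### B.1 The Determinant

**Lemma 10.** *Every $P_t$ is positive definite, $0\le\delta_t<1$, and $W^{\det}$ and $W^{\rm tr}$ are capital processes. If $\ln W_T^{\det}$ and $\ln W_T^{\rm tr}$ are at most $\Lambda$, where $\Lambda\ge0$, then $\Delta\le12N/\lambda+3\Lambda$.*

*Proof.* We may work in a finite-dimensional subspace containing all the vectors seen so far. Suppose that $P_{t-1}\succ0$, and omit the index $t$ from $u,v,\delta,g$. Let $\tilde P:=P_{t-1}+\delta uu^\top$ and $a_0:=\langle u,P_{t-1}^{-1}u\rangle$. By the choice of $\delta\in[0,1)$,
$$\frac{\det\tilde P}{\det P_{t-1}}=1+\delta a_0=\frac1{1-\delta}\ge e^\delta,\qquad a:=\langle u,\tilde P^{-1}u\rangle=\frac{a_0}{1+\delta a_0}\le1 .$$
Put $b:=\langle v,\tilde P^{-1}v\rangle$ and $\gamma:=\langle u,\tilde P^{-1}v\rangle$. By Cauchy–Schwarz, $\gamma^2\le ab\le b$. The matrix determinant lemma gives
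$$\frac{\det P_t}{\det\tilde P}=\det\left[\mathrm{Id}+\begin{pmatrix}0&-g\\-g&4\end{pmatrix}\begin{pmatrix}a&\gamma\\\gamma&b\end{pmatrix}\right]=1-2g\gamma+4b-g^2(ab-\gamma^2)\ge1-2g\gamma+4\gamma^2>0$$
for all $g\in[-1,1]$. The operator $P_t$ is positive definite at $g=0$ and is never singular. By continuity, it is positive definite for all $g\in[-1,1]$.

The two displays give $W_t^{\det}\le W^{\det}_{t-1}/(1-2g\gamma+4\gamma^2)$. The right side is convex in $g$, and its average over $g=\pm1$ is
$$W_{t-1}^{\det}\cdot\frac{1+4\gamma^2}{1+4\gamma^2+16\gamma^4}\le W^{\det}_{t-1}.$$
So $(\ast)$ applies. It also applies to $W^{\rm tr}$, since $|2\langle u,v\rangle|\le2\eta$.

Finally, $\ln x\le x-1$ gives
$$\lambda\ln\det(P_T/\lambda)\le\operatorname{tr}(P_T-\lambda\,\mathrm{Id})\le\Delta+4N-2\sum_tg_t\langle u_t,v_t\rangle=\Delta+6N+\ln W_T^{\rm tr}.$$
Therefore $\Delta=\ln W_T^{\det}+\ln\det(P_T/\lambda)\le\Lambda+(\Delta+6N+\Lambda)/\lambda$. The claim follows because $\lambda\ge2$. ∎

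### B.2 The Moment Bound

**Lemma 11.** *Suppose that $L\ge2r$. For every $h\in\mathcal H_K^{(x)}$, the final normalizers satisfy*
$$\sum_{I\in\mathcal B_L}\Big(\frac{A_I(h)}{\rho_I}\Big)^{2r}\le32r\lambda\mu^r\|h\|^{2r}+32r^2(128r\lambda)^{r-1}(N+\Delta).$$

*Proof.* For a trial $t\in I$, let $G$ and $\rho$ be the values of $G_I$ and $\rho_I$ before the update. Put
$$a_t:=\frac{\langle h,G\rangle}\rho,\qquad\epsilon_t:=\frac{\eta g_th(x_t)}\rho,\qquad\bar\delta_t:=\frac{\delta_t}{\rho^2}.$$
Then $|\epsilon_t|\le\eta$ and $\bar\delta_t\le\delta_t<1$. The vector $w:=(\sqrt\mu\,h)^{\otimes r}$ satisfies
$$\langle w,u_t\rangle=h(x_t)a_t^{r-1}/\rho,\qquad\langle w,v_t\rangle=\eta a_t^r/32.$$
Expanding $32\langle w,P_Tw\rangle\ge0$ and using $|h(x_t)|\le1$, we obtain
$$\sum_t\Phi_t\le32\lambda\mu^r\|h\|^{2r},\qquad\text{where }\ \Phi_t:=2\epsilon_ta_t^{2r-1}-32\bar\delta_ta_t^{2r-2}-\frac{\eta^2}8a_t^{2r}.\tag{3}$$

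Now fix a trial and omit its index. Let $a'$ be the value of $\langle h,G_I\rangle/\rho_I$ after the update. The update multiplies $\rho^2$ by at least $1+\zeta$, where $\zeta:=\eta^2+\bar\delta/(r\lambda)$. Since $L\ge2r$ and $\lambda\ge2$, we have $r\zeta\le1$. Hence $(1+\zeta)^{-r}\le(1+r\zeta)^{-1}\le1-r\zeta/2$, and
$$a'^{\,2r}\le(1-r\zeta/2)(a+\epsilon)^{2r}.$$
By Taylor's theorem, $(a+\epsilon)^{2r}\le a^{2r}+2r\epsilon a^{2r-1}+2r^2\eta^2(|a|+\eta)^{2r-2}$. Thus $a'^{\,2r}-a^{2r}\le r\Phi+E$, where
$$E:=2r^2\eta^2(|a|+\eta)^{2r-2}+32r\bar\delta a^{2r-2}+\frac{r\eta^2}8a^{2r}-\frac{r\zeta}2(a+\epsilon)^{2r}.$$
We claim that
$$E\le32r^2(128r\lambda)^{r-1}(\eta^2+\delta).\tag{4}$$
Note that $\eta\le1/\sqrt{2r}=\sqrt{32r}/(8r)$. It follows that $(|a|+\eta)^{2r-2}\le2\max(a^2,32r)^{r-1}$.

*Case $a^2\le32r$.* Dropping the last term of $E$ gives $E\le(32r)^{r-1}(8r^2\eta^2+32r\bar\delta)$, which implies (4).

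*Case $a^2>32r$.* Here $(a+\epsilon)^{2r}\ge(1-\frac1{8r})^{2r}a^{2r}\ge a^{2r}/2$. Substituting the value of $\zeta$ gives
$$E\le r\,a^{2r-2}\Big[\eta^2\Big(4r-\frac{a^2}8\Big)+\bar\delta\Big(32-\frac{a^2}{4r\lambda}\Big)\Big].$$
The first term in the bracket is negative. If $a^2\ge128r\lambda$, the second is nonpositive, so $E\le0$. Otherwise $E\le32r\bar\delta(128r\lambda)^{r-1}$. This proves (4).

Within block $I$, the quantity $a$ starts at $0$ and ends at $A_I(h)/\rho_I$. Summing $a'^{\,2r}-a^{2r}\le r\Phi+E$ over all trials, and using (3) and (4), proves the lemma. ∎

### B.3 The Normalizers

Let $M_I$ be the largest value taken by $\|G_I\|$ during the run.

**Lemma 12.** *Each $U_I$ in Algorithm 3 is a capital process. At the end of the run,*
$$\ln U_I\ge\frac{M_I^2}{16}-1,\qquad\rho_I^2\le e\Big(1+\frac{M_I^2}\mu+\frac1{r\lambda}\sum_{t\in I}\delta_t\Big).$$

*Proof.* Let $\theta_i:=(2-i/L)/8\in[1/8,1/4]$, so that $\theta_{i-1}-\theta_i=\eta^2/8$. Note that $Z_0=1$. Let $t$ be the $i$-th trial of $I$, and let $G$ be the value of $G_I$ before it. Then
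$$Z_i\le\exp\Big(\theta_i\big(\|G\|^2+2+\eta^2+2\eta g_t\langle G,\phi_t\rangle\big)-\tfrac12\Big).$$
The right side is convex in $g_t$. Its average over $g_t=\pm1$ is at most
$$\exp\Big(\theta_i(\|G\|^2+2)+\theta_i\eta^2+2\theta_i^2\eta^2\|G\|^2-\tfrac12\Big)\le\exp\Big(\big(\theta_i+\tfrac{\eta^2}8\big)(\|G\|^2+2)-\tfrac12\Big)=Z_{i-1}.$$
So $Z$ is a capital process by $(\ast)$.

The new value of $U_I$ is at most $\frac12\big(\sqrt{Z^*_{i-1}}+Z_i/\sqrt{Z^*_{i-1}}\big)$. This is an equality if $Z_i\le Z_{i-1}^*$, and otherwise it is the AM–GM inequality. Hence $U_I$ is a capital process, whose stake is that of $Z$ divided by $2\sqrt{Z_{i-1}^*}$. At the end, $U_I\ge\frac12\sqrt{Z^*}\ge\frac12\exp(M_I^2/16-1/8)$, which gives the first inequality.

By induction, after $i$ trials of $I$ we have
$$\rho_I^2\le(1+\eta^2)^i\Big(1+\frac{M_I^2}\mu+\frac1{r\lambda}\sum\delta_t\Big),$$
where the sum is over those $i$ trials. Since $(1+\eta^2)^L\le e$, the second inequality follows. ∎

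### B.4 Proof of Theorem 5

The weights in Algorithm 3 total at most one. By Lemmas 3, 10 and 12, the mixture is a capital process.

**One scale.** Fix $r\in[J]$ and a scale $j$ of the comparator. We show that, for an absolute constant $c$,
$$\frac{2^{-j}D_j^2}\kappa\le c\Big(2^{-j/4}\,\kappa^{1-1/r}\Gamma_r^{1/r}+2^{-(1-1/r)j/2}\,r\kappa m^{1/r}\Big).\tag{5}$$
If $L_j<2r$, then $|A_I(h)|\le\sqrt{2r}$. So $D_j\le3\kappa\sqrt{2r}$, and (5) holds.

Otherwise, consider the copy $(L_j,r,j)$. It has $\lambda^2=2^{j+2}$ and $\mu\le\lambda$, and Lemma 2 gives $N\le\kappa\lambda^2/2$. By Lemma 1, the logarithms of its three processes end at most at
$$\Lambda:=\ln\big(24N2^{r+j}\big)\le\ln(48\kappa)+r+2j\le5r\kappa\mu .$$
Lemma 10 then gives
$$\Delta\le21r\kappa\lambda,\qquad N+\Delta\le11r\kappa\lambda^2 .$$

The process $W^{\rm norm}$ does not depend on $r$. The copy with $r=1$ therefore shows that $\ln W_T^{\rm norm}\le5\kappa\mu$. By Lemmas 2, 3 and 12,
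$$\sum_{I\in\mathcal F_j}\Big(\frac{M_I^2}{16}-1\Big)\le5\kappa\mu+3\kappa\mu+3\kappa\,2^je^{-j-1}\le10\kappa\mu .$$
Thus $\sum_{I\in\mathcal F_j}M_I^2\le208\kappa\mu$, and Lemma 12 gives
$$\sum_{I\in\mathcal F_j}\rho_I^2\le e\,(3+208+21)\kappa\le700\kappa .$$

Write $A_I(h_I)=\rho_I\cdot1\cdot(A_I(h_I)/\rho_I)$. Apply Hölder's inequality over $\mathcal F_j$ with exponents $2$, $2r/(r-1)$ and $2r$, where the middle exponent is $\infty$ if $r=1$. Then apply Lemma 11 to each mode:
$$\begin{aligned}
D_j^2&\le\Big(\sum_{I\in\mathcal F_j}\rho_I^2\Big)\,|\mathcal F_j|^{1-1/r}\,\Big(\sum_{h\in\mathcal M}\sum_{I\in\mathcal B_{L_j}}\big(A_I(h)/\rho_I\big)^{2r}\Big)^{1/r}\\
&\le700\kappa\,(3\kappa)^{1-1/r}\Big(32r\lambda\mu^r\,\Gamma_r+352r^3(128r)^{r-1}\lambda^{r+1}m\kappa\Big)^{1/r}.
\end{aligned}$$
Since $2^{-j}=4\lambda^{-2}$ and $x\mapsto x^{1/r}$ is subadditive,
$$\frac{2^{-j}D_j^2}\kappa=O\Big(\mu\lambda^{-2+1/r}\,\kappa^{1-1/r}\Gamma_r^{1/r}+\lambda^{-1+1/r}\,r\kappa m^{1/r}\Big).$$
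As $\lambda\ge2^{j/2}$ and $\mu/\lambda=O(2^{-j/4})$, this proves (5).

**Summing over scales.** For $2\le r\le J$, the right side of (5) is at most $c\,2^{-j/4}C_r$. Lemma 2 then gives $R_T(\boldsymbol h)=O(\sqrt{C_rT})$.

For $r>J$, we use $m^{1/J}\le\kappa^{1/J}\le2$. This gives $C_J\le2\kappa d+2J\kappa$ and $C_r\ge\kappa d/2+J\kappa$. So $C_J\le4C_r$, and the bound holds for these $r$ as well.

For $r=1$, let $j_0:=\lceil2\log_2(2\kappa)\rceil$. By (5) with $r=1$, the scales $j<j_0$ contribute $O(\sqrt\Gamma+j_0\sqrt{\kappa m})$ to the sum in Lemma 2. For $j\ge j_0$ we use (5) with $r=2$. Since $C_2\le2\sqrt\kappa\,(\Gamma+\kappa m)$ and $2^{-j_0/4}\le\kappa^{-1/2}$, these scales contribute $O(\sqrt{\Gamma+\kappa m})$. This gives the bound with $C_1$. If $k=0$, only the scale $j=0$ contributes, and the logarithm disappears.

Finally, (1) follows from $\Gamma_r\le md^{\,r}\le m\kappa$.

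**Running time.** There are $O(\log^3T)$ copies, so it suffices to show that each takes $O(T^2)$ operations per trial.

Each $z_t$ is a known linear combination of earlier vectors $\phi_\tau$. From the stored kernel matrix we can thus compute $\langle z_t,z_\tau\rangle$, $\langle z_t,\phi_\tau\rangle$ and $\langle\phi_t,z_\tau\rangle$ for all $\tau\le t$ in $O(T^2)$ operations. Up to known scalars, the inner products of $u_t,v_t$ with $u_\tau,v_\tau$ are products of powers of these numbers and kernel values.

We store $P_t^{-1}-\lambda^{-1}\mathrm{Id}$ as a matrix of coefficients with respect to $u_1,v_1,\dots,u_t,v_t$. The update of $P_t$ has rank at most two, so the Woodbury identity updates this matrix in $O(T^2)$ operations. The numbers $a_0,a,b,\gamma$ of Lemma 10 cost the same. Together with the inner products above, they determine the stakes and the new capital values. ∎

### B.5 Proof of Theorem 6

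**Upper bound.** We may assume that $\Gamma\le T$, since $R_T(\boldsymbol h)\le T$ always. Fix $L\in\mathcal L$ and $b\in[4T]$, and put $\omega:=\sqrt{b/L}$. Number the blocks of $\mathcal B_L$ in the order in which they begin. Each $\mathcal F\subseteq[T]$ then names a set of blocks in advance.

On the trials of those blocks, run the following gradient descent from $f=0$. Set $q_t:=\operatorname{clip}(f(x_t))$. Set $g_t':=g_t$ if $g_t(f(x_t)-q_t)\le0$, and $g'_t:=0$ otherwise. Update $f$ to $f':=f+\omega g_t'\phi_t$. Let $W_{\mathcal F}$ be the capital process that is multiplied by $\exp(\omega g_tq_t-\omega^2/2)$ on each of these trials.

For $h\in\mathcal H_K^{(x)}$ we have
$$\omega g_t\big(h(x_t)-q_t\big)\le\omega g_t'\big(h(x_t)-f(x_t)\big)\le\tfrac12\big(\|h-f\|^2-\|h-f'\|^2+\omega^2\big).$$
The first inequality is immediate if $g_t(f(x_t)-q_t)\le0$. Otherwise $q_t=\operatorname{sign}(g_t)$, so its left side is nonpositive and its right side is zero. The second follows by expanding $\|h-f'\|^2$. Summing over at most $L|\mathcal F|$ trials gives, for $\mathcal F\subseteq\mathcal B_L$,
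$$\sqrt b\sum_{I\in\mathcal F}A_I(h)\le\ln W_{\mathcal F}+\tfrac12\|h\|^2+b|\mathcal F|.$$

Let $W_{L,b}$ be the average of $W_{\mathcal F}$ when each element of $[T]$ is placed in $\mathcal F$ independently with probability $e^{-b}/(1+e^{-b})$. Numbers larger than $|\mathcal B_L|$ have no effect. Hence, for $\mathcal F\subseteq\mathcal B_L$,
$$\ln W_{\mathcal F}\le\ln W_{L,b}+b|\mathcal F|+e^{-b}|\mathcal B_L|.$$
Run Algorithm 1 on the mixture of the $W_{L,b}$ with weights $\frac L{2T}2^{-b}$. Lemma 1 gives (2) with $\psi(h)=\|h\|^2/2$, and Lemma 9 applies with $b_{\max}=4T$.

**Lower bound.** Draw the labels independently and uniformly, and lay out $\kappa$ segments in $s$ tasks. A *run* is $B$ consecutive copies of one instance. By Khinchin's inequality [24], the sum of $B$ uniform signs has expected absolute value at least $\sqrt{B/2}$. We use two designs.

1. Each of the first $m$ segments contains one run for each point of $[d]$. There are $q=md$ runs.
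2. Each segment contains one run for each of the first $\lfloor\log_2m\rfloor$ points. There are $q=\kappa\lfloor\log_2m\rfloor$ runs.

In both designs take $B=\lfloor T/(2q)\rfloor\ge T/(4q)$. At least $T/2\ge\kappa$ trials remain, and we distribute them so that no segment is empty.

The comparator predicts a majority label on every run. In the first design, the other segments reuse the first mode. In the second, all modes equal $1$ on the unused points. Either way there are at most $m$ modes, and they depend only on the labels in the runs.

The expected regret is therefore at least $\frac q2\sqrt{B/2}\ge\sqrt{qT/32}$. Choosing the design with the larger $q$ proves the claim. ∎

### B.6 Proof of Theorem 8

We use the BCH construction of [23]: for $w=2^a-1\ge2r+1$, there is a $(2r+1)$-wise uniform distribution $Q$ on $\{-1,1\}^w$ supported on at most $2^{ar+1}$ points. Take the largest $a$ with $2^{ar+1}\le m$. Then
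$$m^{1/r}\ge w\ge m^{1/r}/8\ge2r+2.$$
Since $\beta<r+1$, Conjecture 7 applies to $Q$ with $O(n^\beta)$ clauses.

**The sequence.** Let $d=nw$, and identify $[d]$ with $[n]\times[w]$. Let $B=2d^\alpha+1$. Given $\kappa=\lceil d^\beta\rceil$ clauses, make one segment from each. For $l=1,\dots,w$, the segment presents the instance $(i_l,l)$ exactly $B$ times, with labels that are uniform conditioned on having majority $b_l$. The segments form either $\kappa$ separate tasks or a single task. Thus $T=\kappa wB$. Put
$$\Xi:=\kappa w\sqrt B=\sqrt{\kappa wT}.$$

Suppose that, for all large $n$, a polynomial-time learner has regret at most $\Xi/12$ on every such sequence, against every comparator allowed in the theorem. Run it $T$ times independently on our sequence, and let $\bar Y$ be the average of $Y:=\sum_ty_t\hat y_t$ over these executions. Answer "planted" if $\bar Y\ge\Xi/12$.

**Null model.** The labels are uniform, independent of each other, and independent of the instances. So $\mathbb EY^2=T$, and hence $\mathbb E\bar Y^2\le T$. The test errs with probability at most $144T/\Xi^2=144/(\kappa w)$.

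**Planted model.** For $c$ in the support of $Q$, define the mode $h_c(i,l):=\sigma_ic_l$. There are at most $m$ such modes. If a clause drew $c$ from $Q$, the comparator uses $h_c$ on its segment, and so it predicts the majority label of every run there. On the other segments it uses one fixed $h_c$.

The correlation $H:=\sum_ty_th_t(x_t)$ is a sum of $\kappa$ independent terms, one for each clause. Each term has mean at least $\frac w2\sqrt{B/2}>0.35\,w\sqrt B$ and second moment at most $w^2B$. By Chebyshev's inequality, $H\ge\Xi/3$ with probability $1-O(1/\kappa)$.

Condition on a sequence with $H\ge\Xi/3$. Then $\mathbb E\bar Y=H-2R_T(\boldsymbol h)\ge\Xi/6$. Also $\operatorname{Var}\bar Y\le T$, because $|Y|\le T$. So the test errs with probability $O(1/\kappa)$ in this model too.

This contradicts Conjecture 7. Hence, for infinitely many $n$, the regret on some sequence exceeds
$$\frac\Xi{12}\ge\frac1{12\sqrt8}\sqrt{\kappa m^{1/r}T}\ge\frac1{34}\sqrt{\kappa m^{1/r}T}.\qquad∎$$

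## C Proofs for Section 2

### Proof of Lemma 1

Each update multiplies $V$ by at least $1/2$, so $V_t>0$. By the choice of $\bar p_t$ and $g_t$,
$$W_t+V_t-W_{t-1}-V_{t-1}\le\frac{V_{t-1}}{2\sqrt T}\,g_t(\bar p_t-p_t)\le0 .$$
Hence $W_T+V_T\le2$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
$$\ln2\ge\ln V_T\ge-\frac1{2\sqrt T}\sum_tg_tp_t-\frac14 .$$
Therefore $-\sum_tg_tp_t\le2\sqrt T$.

If $g_t\ne y_t$, then $g_t=0$ and $p_t=\operatorname{sign}(y_t)$. So $y_t(h_t(x_t)-p_t)\le g_t(h_t(x_t)-p_t)$ on every trial. Summing over $t$ gives the regret bound. ∎

### Proof of Lemma 2

We have $L_0>T/(2\kappa)$, so $T/L_j\le2^{j+1}\kappa$. Each task has at most one short block at each scale, so $|\mathcal B_{L_j}|\le T/L_j+s\le3\cdot2^j\kappa$. In particular, $|\mathcal F_0|\le3\kappa$. At most $k$ blocks of any scale contain a switch, and each has at most two children. Hence $|\mathcal F_j|\le2k$ for $j\ge1$.

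The comparator is constant on blocks of length one, so the blocks of all the $\mathcal F_j$ together partition the trials. Therefore
$$\sum_tg_th_t(x_t)=\sum_j\sqrt{L_j}\sum_{I\in\mathcal F_j}A_I(h_I)\le\sum_j\sqrt{2^{-j}T/\kappa}\;D_j ,$$
and Lemma 1 completes the proof. ∎

### Proof of Lemma 3

A block that has not begun contributes a factor of one, so the product can be computed online and starts at one. On each trial only the factor of the current block $I$ changes, and the product is an increasing affine function of $U_I$. It is therefore a capital process. Its stake is the stake of $U_I$ multiplied by $e^{-b}\,\Pi_{L,b}(U)/(1+e^{-b}U_I)$, evaluated before the trial.

For the inequality, bound $1+e^{-b}U_I$ below by $e^{-b}U_I$ if $I\in\mathcal F$, and by $1$ otherwise. Then take logarithms and use $\ln(1+e^{-b})\le e^{-b}$. ∎
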